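# The Stationary Law of Re-ranked t-Fusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fusion prior needs an ordering of the parameters. To use $t$-fusion for clustering, Song and Cheng proposed a Gibbs sampler that re-ranks the parameters after each sweep, as a substitute for placing a uniform prior on the ordering. We ask what this algorithm samples. With known error variance it is geometrically ergodic, and we identify the limit of its stationary law when the prior scale $s$ satisfies $\sqrt{\log n/n}\prec s\prec1$. The limit is a nonparametric empirical Bayes posterior. Its prior solves the Kiefer–Wolfowitz problem with an $L_p$ constraint, $p\ge2$, in place of the $L_1$ constraint, and its error variance is too small by an explicit factor. It has no clusters. At the smaller scale recommended by Song and Cheng, we show that for one-cluster data the stationary law and the intended posterior are asymptotically singular.

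## 1 Introduction

Fusion priors estimate a piecewise constant vector by shrinking its successive differences. Consider the Gaussian mean problem
$$y_i=\theta_i^*+\varepsilon_i,\qquad \varepsilon_i\overset{iid}{\sim}N(0,\sigma^{*2}),\quad i=1,\dots,n.\tag{1}$$
Song and Cheng [11] placed independent $t$ priors on the differences and obtained a nearly optimal contraction rate. Banerjee and Shen [3] extended this to graphs, and Banerjee [2] treated horseshoe priors. In these results the ordering does not depend on the data.

In clustering, no ordering is given. Section 3 of [11] shows that ordering by the observations fails, whereas a uniform prior on orderings succeeds when there is one cluster and the scale is very small. Sampling the ordering is expensive, so that paper replaces this step by sorting the current draw of $\theta$. The justification is that the sorted order is close to the conditional mode. Ergodicity of the resulting chain was left open, and we know of no later analysis of it.

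We show that the re-ranked sampler has a limit of its own, unrelated to the intended posterior. Sorting brings neighbours much closer together than the prior would. Each coordinate then diffuses under the pull of its own observation and of the observations attached to its current neighbours. In the limit, the second pull becomes a conditional expectation, and the chain learns a prior from the data.

Diffusions with conditional expectations in the drift have been studied by Lacker and Zhang [8], whose drift has a form similar to ours, and by Conforti, Lacker and Pal [4]. Arnese [1] approximates such equations by particle systems that use kernel regression. Here the conditional expectation is produced by the ranking itself. Our proof follows the one-block, two-block plan of Guo, Papanicolaou and Varadhan [6], but must do without an explicit invariant measure.

Section 2 defines the sampler and describes its limit. Section 3 gives the consequences for clustering, and Section 4 states what is not covered. Proofs are in the Appendix.

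We write $a_n\prec b_n$ if $a_n/b_n\to0$. The Euclidean norm is $\|\cdot\|$, and $\varphi_\tau$ is the $N(0,\tau)$ density.

## 2 Re-ranked fusion via t-shrinkage

### 2.1 Bayesian modeling

Except in Theorem 3.2, the error variance is known and equal to one. Fix the degrees of freedom $\nu>2$ and a constant $\lambda_1>0$. The scale $s$ may depend on $n$. The *permutation prior* $\Pi$ of [11] is
$$r\sim\text{Uniform on permutations},\qquad\theta_{r(1)}\sim N(0,\lambda_1),\qquad\theta_{r(i)}-\theta_{r(i-1)}\overset{iid}{\sim}t_\nu(s).$$

Put $h=s\sqrt\nu$. Each iteration $\theta\mapsto\theta^+$ of the re-ranked sampler uses fresh independent variables $\chi_i\sim\chi^2_{\nu+1}$ and $Z_i\sim N(0,1)$, which we index by $i\in\mathbb Z$.

1. Let $r$ sort $\theta$ increasingly. Set $x_i=\theta_{r(i)}$, $z_i=y_{r(i)}$ and $g_i=x_i-x_{i-1}$.
2. Draw the local precisions $c_i=\chi_i/(h^2+g_i^2)$ for $2\le i\le n$. Set $c_1=1/\lambda_1$, $c_{n+1}=0$ and $d_i=1+c_i+c_{i+1}$.
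3. Starting from $x_0^+=0$, set for $i=1,\dots,n$
$$\theta^+_{r(i)}=x_i^+=\frac{z_i+c_ix_{i-1}^++c_{i+1}x_{i+1}}{d_i}+\frac{Z_i}{\sqrt{d_i}}.\tag{2}$$

Steps 2 and 3 are the full conditional updates of [11], scanned in increasing order.

The limit involves two constants that depend only on $\nu$. For $j\le i$, let
$$e_i=\chi_i+\chi_{i+1},\qquad U_{ij}=\frac{\chi_{j+1}\cdots\chi_i}{e_j\cdots e_i},\qquad \xi_i=\sum_{j\le i}U_{ij}\sqrt{e_j}\,Z_j,$$
and define
$$a=EU_{00}=\frac1{2\nu},\qquad b=\sum_{j\le0}EU_{0j},\qquad V=E\xi_0^2,\qquad \kappa=1-\frac ab,\qquad\tau=\frac V{2a}.$$
We will see that $0<\kappa\le1/2$ and $1/2<\tau<1$.

### 2.2 Stationary distribution of the re-ranked sampler

**Theorem 2.1 (Ergodicity).** *For every $n\ge2$, $y\in\mathbb R^n$ and $s>0$, the sampler is geometrically ergodic.*

Let $\pi_n$ be its stationary law, and for $\theta\sim\pi_n$ put $\mu_n=n^{-1}\sum_i\delta_{(y_i,\theta_i)}$. We regard the data as fixed and assume
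$$n^{-1}\|y\|^2=O(1),\qquad y_*:=1+\max_i|y_i|=O(\sqrt{\log n}).\tag{3}$$
Under (1) with bounded $\theta^*$, this holds almost surely.

**Theorem 2.2 (Empirical Bayes limit).** *Assume (3), let the empirical distribution of the $y_i$ converge weakly to $F$, and let $\sqrt{\log n/n}\prec s\prec1$. The functional*
$$\rho\mapsto\int\log(\varphi_\tau*\rho^\kappa)\,dF\tag{4}$$
*has a unique maximizer $\rho_F$ among probability densities, and $\mu_n$ converges weakly, in probability, to*
$$\mu_F(dy,dx)=F(dy)\,\frac{\varphi_\tau(y-x)\,\rho_F(x)^\kappa}{(\varphi_\tau*\rho_F^\kappa)(y)}\,dx .$$
*The second marginal of $\mu_F$ has density $\rho_F$.*

At the level of empirical distributions, the sampler therefore applies Bayes' rule to each observation, with error variance $\tau$ and prior weight $w=\rho_F^\kappa$. This weight maximizes the marginal likelihood subject to $\int w^{1/\kappa}=1$.

If $\kappa$ and $\tau$ were both one, (4) would be the criterion of Kiefer and Wolfowitz [7], whose maximizer over all mixing distributions is the limiting distribution of the $\theta_i^*$. No choice of hyperparameters brings $\kappa$ near one. The limit also does not depend on $s$, so within this range a smaller scale gives no additional shrinkage.

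## 3 Re-ranked t-shrinkage for Bayesian clustering

Since $\rho_F$ is a density, no interval of vanishing length contains a positive fraction of the sampled coordinates. This is so however well the true clusters are separated. For one cluster, the limit is explicit.

**Corollary 3.1.** *Let $y_i\overset{iid}{\sim}N(\theta_0,1)$ and $\sqrt{\log n/n}\prec s\prec1$. Let $\gamma$ be the positive root of $\gamma^2-(1-\tau)\gamma-\tau(1-\kappa)=0$, and put $v=\gamma^2+\tau\gamma$. Then $\rho_F$ is the $N(\theta_0,v)$ density, and under $\mu_F$,*
$$x\mid y\sim N\big(\theta_0+\gamma(y-\theta_0),\ \tau\gamma\big).$$
*Moreover $v>1$. Hence $\pi_n(\|\theta-\theta^*\|>\|y-\theta^*\|)\to1$ almost surely.*

A stationary draw is thus farther from the truth than the raw data are. The next result compares the sampler with its intended target and reaches smaller scales.

**Theorem 3.1 (Separation from the posterior).** *Let $y_i\overset{iid}{\sim}N(\theta_0,1)$ and $\ell_n=\min\{1,s\sqrt n(\log n)^{-1/4}\}$.*

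*(i) If $s\prec1$ and $\delta_n\prec\ell_n$, then $\pi_n(\|\theta-\theta^*\|\le\sqrt n\,\delta_n)\to0$ almost surely.*

*(ii) If $n^{-3/4}\prec s\prec(\log n)^{-3/2}$, then $\Pi(\|\theta-\theta^*\|\le M\sqrt n\,s^{1/3}\mid y)\to1$ in probability, for some constant $M$.*

*Consequently, if $n^{-3/4}(\log n)^{3/8}\prec s\prec(\log n)^{-3/2}$, the total variation distance between $\pi_n$ and $\Pi(\cdot\mid y)$ tends to one in probability.*

The tuning rule of [11], $P(|t_\nu(s)|\ge\sqrt{\log n/n})=1/n$, gives $s\asymp n^{-1/2-1/\nu}\sqrt{\log n}$. This lies in the last range for every $\nu\ge4$, including the value $\nu=4$ used there.

When the variance is unknown, the sampler of [11] uses $c_i=\chi_i/(h^2+g_i^2/\sigma^2)$ in step 2. Before updating $\theta$, it then draws
$$\sigma_+^2\sim\text{Inverse-Gamma}\Big(a_\sigma+n,\ b_\sigma+\tfrac12\Big\{\|y-\theta\|^2+c_1x_1^2+\sum_{i=2}^nc_ig_i^2\Big\}\Big).\tag{5}$$
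Sorting makes the last sum negligible, which has the following effect.

**Theorem 3.2 (Halving of the variance).** *In model (1), let $\theta^*$ be bounded, let $\sigma^*,a_\sigma,b_\sigma$ be fixed, and let $ns\to\infty$. If the current state satisfies $\|\theta-\theta^*\|^2=o_P(n)$ and $\sigma=O_P(1)$, then after re-ranking $\sigma_+^2\to\sigma^{*2}/2$ in probability. In particular, no sequence of stationary laws is consistent for $(\theta^*,\sigma^*)$.*

## 4 Final remarks

Replacing a random ordering by the sorted one changes the target of the sampler at leading order. We have identified the new target for $\sqrt{\log n/n}\prec s\prec1$. For smaller scales we have only Theorems 3.1 and 3.2, and the limit is not identified.

The experiments in [11] re-rank once every 20 sweeps. Theorem 3.2 applies at each such re-ranking, but our other results concern the algorithm as displayed there, with one sweep per re-ranking. Ergodicity with the variance update (5) also remains open.

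## A Appendix

The constants $C,c>0$ do not depend on $n$, $s$ or the current state. We write $E_\theta$ and $\|\cdot\|_p$ for the expectation and $L_p$ norm given the current state, and $E$ for expectation in the stationary chain.

For $1\le j\le i\le n$ put $R_{ij}=c_{j+1}\cdots c_i/(d_j\cdots d_i)$, and put $R_{ij}=0$ for $j\le0$. Since $d_l\ge2\sqrt{c_lc_{l+1}}$,
$$R_{ij}\le2^{1-(i-j)}\frac{\sqrt{c_ic_{j+1}}}{d_id_j}\quad(j<i),\qquad R_{ij}\le\frac{2^{1-(i-j)}}{\sqrt{d_id_j}}\quad(j\le i).\tag{6}$$
The same bounds hold for $U_{ij}$, with $\chi,e$ in place of $c,d$. As $E(\chi_0/e_0^2)=a/2$, Cauchy–Schwarz gives $EU_{ij}\le2^{-(i-j)}a$. Also $U_{ij}e_j<1$ for $j<i$. Hence $a<V<b\le2a$, which gives the stated ranges of $\kappa$ and $\tau$.

The relation $R_{ij}c_j=R_{i,j-1}d_{j-1}$ gives, by telescoping,
$$c_1R_{i1}+\sum_{j=1}^{l}R_{ij}(1+c_{j+1})=R_{il}d_l,\tag{7}$$
which equals one when $l=i$. Solving the recursion (2) therefore yields
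$$x_i^+=(1-S_i)x_i+\sum_jR_{ij}z_j+A_i+N_i,\tag{8}$$
where sums run over $1\le j\le i$ and
$$S_i=c_1R_{i1}+\sum_jR_{ij}\in[1/d_i,1],\qquad A_i=\sum_jR_{ij}c_{j+1}(x_{j+1}-x_i),\qquad N_i=\sum_jR_{ij}\sqrt{d_j}\,Z_j .$$

**Proof of Theorem 2.1.** By (7) and (8), $|x_i^+|\le(1-S_i)\|\theta\|_\infty+y_*+|N_i|$. By (6), $E_\theta|N_i|\le4$. By Jensen's inequality,
$$E_\theta\min_iS_i\ge1\big/E_\theta\textstyle\sum_jd_j\ge\alpha:=c/\{n(1+h^{-2})\}.$$
Thus $E_\theta\|\theta^+\|_\infty\le(1-\alpha)\|\theta\|_\infty+y_*+4n$.

The transition density is bounded below on products of compact sets. So the chain is irreducible and aperiodic, and compact sets are small. The drift criterion [9, Theorem 15.0.1] gives geometric ergodicity, and the drift inequality gives
$$E\|\theta\|_\infty\le(y_*+4n)/\alpha.\qquad\square\tag{9}$$

We next state five lemmas. From now on $h\le1$ and (3) holds. Let $\bar g_l=\min(g_l,1)$ for $2\le l\le n$, and $\bar g_l=1$ otherwise. With $q=3/4$, define
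$$G_i=\bar g_i+\bar g_{i+1}+\sum_{l<i}q^{i-l}\min(\bar g_l,h),\qquad Q_i=1+\sum_{j=1}^iq^{i-j}z_j^2,\qquad T_i=\sum_{j=1}^iR_{ij}z_j^2,$$
$$\eta_i=\sum_{j=1}^iU_{ij}(z_j-x_i),\qquad \Delta_i=x_i^+-x_i-h\xi_i-h^2\eta_i .$$
Note that $G_i\le5$, $\sum_iQ_i\le Cn$ and $E_\theta\eta_i^2\le C(Q_i+x_i^2)$.

**Lemma A.1 (One sweep).** *For every state:*

*(a) $\|A_i\|_2+\|N_i-h\xi_i\|_2\le C(G_i+h^3)$, and $E_\theta T_i\le C(h^2Q_i+y_*^2G_i)$.*

*(b) $E_\theta|\Delta_i|\le CG_i(y_*+|x_i|)+Ch^3(Q_i+|x_i|)$.*

*(c) For an interval $I$ of length $\ell\in[h,1]$, $\sum_{i:x_i\in I}\min(G_i,\ell)\le C\ell$.*

*Proof.* Put $\omega_i=1+e_i^{-1/2}$. Since $\nu>2$, $E\omega_i^6<\infty$. We have $d_i^{-1/2}\le\omega_i(h+\bar g_i+\bar g_{i+1})$ and $\sqrt{c_l}\,g_l\le\sqrt{\chi_l}\min(g_l,h)/h$. By (7),
$$|A_i|\le R_{ii}c_{i+1}g_{i+1}+\sum_{l=2}^iR_{il}c_lg_l,$$
so (6) gives $\|A_i\|_2\le CG_i$.

Fix $j\le i$, let $k=i-j$, and put
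$$\Gamma=\bar g_i+\bar g_{i+1}+\sum_{j\le l<i}\min(\bar g_l,h)\le q^{-k}G_i .$$
By (6), each of $R_{ij}$, $R_{ij}\sqrt{d_j}$ and $hU_{ij}\sqrt{e_j}$ is at most $C2^{-k}\omega_i(h+\Gamma)$. The same bound, multiplied by $\omega_j$, holds for $h^2U_{ij}$. We claim that
$$\|R_{ij}-h^2U_{ij}\|_1+\|R_{ij}\sqrt{d_j}-hU_{ij}\sqrt{e_j}\|_2\le Cq^k(G_i+h^3).\tag{10}$$

If $\Gamma\ge h$, bound the four terms separately. This case includes $j\le1$, and it also gives $E_\theta R_{i1}\le CG_i$.

If $\Gamma<h$, then $2\le j\le i<n$ and $\Gamma=g_j+\dots+g_{i+1}$. For $j\le l\le i$,
$$|\log(h^2c_l/\chi_l)|\le g_l/h,\qquad|\log(h^2d_l/e_l)|\le(g_l+g_{l+1})/h+h^2\omega_l^2 .$$
For each pair in (10), the absolute logarithm of the ratio is therefore at most $C(\Gamma/h+h^2\sum_{l=j}^i\omega_l^2)$. Now (10) follows from $|u-v|\le\max(u,v)|\log(u/v)|$.

Summing (10) over $j$ and using (8) proves (a) and (b).

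For (c), fix $k\ge-1$. Among the gaps $g_{i-k}$ with $x_i\in I$, all but at most $k+2$ lie inside $I$. Hence $\sum_{x_i\in I}\min(\bar g_{i-k},\ell)\le(k+3)\ell$. Sum over $k$ with the geometric weights. $\square$

The next three lemmas assume the conditions of Theorem 2.2, so that $h\to0$ and $\log n=o(nh^2)$.

**Lemma A.2 (Localization).** *The laws of $\mu_n$ are tight. For fixed $K\ge1$,*
$$E\sum_{|x_i|\le K+1}|\Delta_i|+E\,\#\big\{i:|x_i|>K+1,\ \min(|x_i^+|,|x_i+h\xi_i|)\le K\big\}=o(nh^2).$$

*Proof.* By Jensen's inequality, $\{(1-S_i)x_i+\sum_jR_{ij}z_j\}^2\le(1-S_i)x_i^2+T_i$. The variable $N_i$ is centred given the $\chi$'s. So (8) and Lemma A.1(a) give
$$E_\theta(x_i^+)^2-x_i^2\le-x_i^2E_\theta S_i+C\{h^2Q_i+G_i(y_*^2+|x_i|)\}.$$
For $B\ge1$, apply stationarity to $\sum_i\log(B^2+\theta_i^2)$. Concavity of the logarithm, Lemma A.1(c) on unit intervals, and (9) yield
$$E\sum_{|x_i|>B}S_i\le C\Big\{\frac{nh^2}{B^2}+y_*^2+E\log(2+\|\theta\|_\infty)\Big\}\le C\Big(\frac{nh^2}{B^2}+\log n\Big).\tag{11}$$
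Since $E_\theta S_i\ge1/E_\theta d_i\ge ch^2$, we get $E\mu_n(|x|>B)\le C/B^2+o(1)$. This proves tightness.

For fixed $B$, Lemma A.1(b,c) gives $E\sum_{|x_i|\le B}|\Delta_i|=O(y_*+nh^3)=o(nh^2)$. Also $P(h|\xi_i|\ge1/3)=o(h^2)$ and $P_\theta(h^2|\eta_i|\ge1/3)\le Ch^4(Q_i+x_i^2)$. These bounds cover everything except the indices with $|x_i|>B$ and $|x_i^+|\le K$.

If $B\ge4K$, such an index has $S_i\ge1/2$ or $|x_i^+-(1-S_i)x_i|\ge|x_i|/4$. This has conditional probability at most
$$2E_\theta S_i+C(h^2Q_i+y_*^2G_i)/x_i^2 .$$
By (11) and Lemma A.1(c), the expected number of these indices is at most $C(nh^2/B^2+\log n)$. Let $n\to\infty$ and then $B\to\infty$. $\square$

Below, $u$ and $v$ are bounded continuous functions of $y$, and $f$ is a smooth compactly supported function of $x$. Put $f_t(x)=f(x)e^{\mathrm itx}$, $m(t)=\mu_n(uf_t)$, and
$$M(t)=\frac1n\sum_iu(z_i)\{f_t(x_i+h\xi_i)-E_\theta f_t(x_i+h\xi_i)\}.$$
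For $j<i$, keeping only the terms of $\xi_i$ with index at least $j+2$ makes it independent of $\xi_j$, at an $L_2$ cost of $C2^{-(i-j)}$. Summing covariances gives
$$E_\theta|M(t)|^2\le Ch^2(1+t^2)/n.\tag{12}$$

**Lemma A.3 (No oscillation at small scales).** *For every $L\ge1$,*
$$\limsup_nE\Big(\int_{L\le|t|\le h^{-6/5}}|m(t)|^2dt\Big)^{1/2}\le CL^{-1/2}.$$

*Proof.* Let $\Xi$ be the characteristic function of $\xi_0$. Since $\xi_0$ is a normal scale mixture, $0\le\Xi(t)\le1-c\min(t^2,1)$. Since $E\xi_0=0$, Taylor's formula gives
$$|Ef_t(x+h\xi_0)-\Xi(ht)f_t(x)|\le Ch^2(1+|t|).$$
Together with Lemma A.2, this yields
$$m^+(t)=\Xi(ht)m(t)+M(t)+B(t),\qquad|B(t)|\le h^2(1+|t|)\Lambda,$$
where $\Lambda$ does not depend on $t$ and $E\Lambda\le C$. Iterating in the two-sided stationary chain gives, for $t\ne0$,
$$m(t)=\sum_{k\ge0}\Xi(ht)^k\{M_{-k}(t)+B_{-k}(t)\}.$$

The $M_{-k}(t)$ are martingale differences. By (12), their part of the sum has second moment at most $C(1+h^2t^2)/n$ for $|t|\ge1$. The integral of this bound over our range is $O(n^{-1}h^{-8/5})=o(1)$.

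On a dyadic block $T\le|t|\le2T$, Minkowski's inequality bounds the expected $L_2(dt)$ norm of the remaining part by
$$Ch^2T^{3/2}/\min(h^2T^2,1)\le C(T^{-1/2}+h^2T^{3/2}).$$
Summing over blocks gives $C(L^{-1/2}+h^{1/5})$. $\square$

**Lemma A.4 (Neighbours in rank).** *Suppose that $\mu_n\to\mu$ in law along a subsequence. Let $\bar u(x)$ denote the conditional mean of $u(y)$ given $x$ under $\mu$. For each $k\ge1$,*
$$W_n:=\frac1n\sum_{i>k}f(x_i)u(z_i)v(z_{i-k})\longrightarrow\mu(f\bar u\bar v)$$
*in law, jointly with $\mu_n$.*

*Proof.* Divide the line into cells of width $w=h^{11/10}$, with an independent uniform shift. Let $f(I)$ be the value of $f$ at the midpoint of the cell $I$. Replacing each $f(x_i)$ by the value for its cell changes $W_n$ by $O(w)$. Call the result $\widetilde W$.

*Step 1: within cells.* View the current state as the output of a sweep. Condition on the previous state, the $\chi$'s of that sweep, the grid, and the cell of every coordinate. The current state then has a Gaussian density $p$ restricted to a cube of side $w$. By (2), in the notation of that sweep,
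$$\partial_i\log p=-\sqrt{d_i}\,Z_i+c_{i+1}Z_{i+1}/\sqrt{d_{i+1}},$$
with the last term absent when $i=n$.

Let $\mathcal H$ be the relative entropy of $p$ with respect to the uniform law on the cube. That law is a $w$-Lipschitz image of a standard Gaussian vector. The Gaussian logarithmic Sobolev inequality therefore gives
$$E\mathcal H\le Cw^2E\|\nabla\log p\|^2\le Cnw^2/h^2=o(n).$$

Under the uniform law, the orders within cells are independent uniform permutations. A transposition changes $\widetilde W$ by at most $C/n$. By the Azuma–Hoeffding bound, $\widetilde W$ is sub-Gaussian with variance proxy $C/n$ about its mean $W^{\rm unif}$. The entropy inequality then gives, under the true law,
$$E|\widetilde W-W^{\rm unif}|\le C\sqrt{(1+E\mathcal H)/n}\to0 .$$

Put $\mathbf u=(u,v,1)$ and $H(p_1,p_2,p_0)=p_1p_2/p_0$, with $H(0)=0$. Computing the mean cell by cell,
$$W^{\rm unif}=\sum_If(I)\,H\big(\mu_n(\mathbf u1_I)\big)+O\big(k/(nw)\big),$$
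and the error term tends to zero.

*Step 2: between cells.* The function $H$ is Lipschitz and homogeneous of degree one on the cone $|p_1|,|p_2|\le Cp_0$. Take a smooth compactly supported $f_0\ge0$ that equals one near the support of $f$. Let $\mathcal K_\epsilon$ be the Fejér density, whose Fourier transform is $(1-\epsilon|t|)_+$, and set
$$\mathbf p_\epsilon(x)=\int\mathbf u(y)f_0(x')\mathcal K_\epsilon(x-x')\,\mu_n(dy,dx').$$

Let $w_1=h^{6/5}=o(w)$. Because of the random shift, a displacement with density $\mathcal K_{w_1}$ moves a point out of its cell with probability $o(1)$. So we may replace $\mu_n(\mathbf u1_I)$ by $\int_I\mathbf p_{w_1}$ at a total expected cost of $o(1)$.

By Plancherel's identity and Lemma A.3 with $L=\epsilon^{-1/2}$,
$$\limsup_nE\|\mathbf p_{w_1}-\mathbf p_\epsilon\|_{L_2(dx)}\le C\epsilon^{1/4}.$$
For fixed $\epsilon$, the functions $\mathbf p_\epsilon$ are uniformly Lipschitz. Hence
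$$\limsup_nE\Big|W_n-\int fH(\mathbf p_\epsilon)\,dx\Big|\le C\epsilon^{1/4}.$$

The integral is a bounded continuous function of $\mu_n$. By Lemma A.3 and Fatou's lemma, the $x$-marginal of $\mu$ almost surely has a locally square integrable density. So the same integral, evaluated at $\mu$, tends to $\mu(f\bar u\bar v)$ as $\epsilon\to0$. $\square$

**Lemma A.5 (Identification).** *Let $\mu$ be a random probability measure on $\mathbb R^2$ with first marginal $F$, where $\int y^2dF<\infty$. Let $\bar y(x)$ be the conditional mean of $y$ given $x$ under $\mu$, and put*
$$\beta=a(y-x)+(b-a)(\bar y(x)-x),\qquad\mathcal Lf=\tfrac V2f''+\beta f'.$$
*Suppose that for all $u,f$ as above and all bounded Lipschitz $\psi$,*
$$E\big[\psi(\mu(uf))\,\mu(u\mathcal Lf)\big]=0.\tag{13}$$
*Then (4) has a unique maximizer $\rho_F$, and almost surely $\mu=\mu_F$, with second marginal $\rho_F$.*

*Proof.* Given $\mu$, draw $(Y,X)\sim\mu$.

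*Moments.* Take $u=\psi=1$ and $f'(x)=x\zeta(x/B)$, where $\zeta$ is an even smooth cutoff with $0\le\zeta\le1$. Since $f'^2\le xf'$ and $|f''|\le C$, (13) gives
$$E[Xf'(X)]\le C+C\{E[Xf'(X)]\}^{1/2}.$$
Letting $B\to\infty$ shows that $X$, and hence $\beta$, is square integrable. By approximation, (13) extends to bounded Borel $u$ and Schwartz $f$. With $\psi=1$ it also extends to $uf=x^2/2$ and $uf=xy$, which gives
$$E[\beta(Y-X)]=V/2.\tag{14}$$

*Scores.* Let $\mathcal G$ be either $\sigma(\mu)$ or $\sigma(\mu,Y)$. In both cases,
$$E\big[\psi(E[f(X)\mid\mathcal G])\,\mathcal Lf(Y,X)\big]=0.\tag{15}$$
In the first case, take $u=1$. In the second, take $u=1_D/F(D)$, multiply by $F(D)$, and sum over the sets $D$ of a finite partition. Then refine the partition and use martingale convergence.

Put $p_\epsilon(t)=E[\varphi_\epsilon(t-X)\mid\mathcal G]$ and $j_\epsilon(t)=E[\beta\varphi_\epsilon(t-X)\mid\mathcal G]$. Apply (15) with $f=\varphi_\epsilon(t-\cdot)$, and with $\psi(p)=\log(1+p/\delta)$ on the bounded range of $p_\epsilon$. Integrating by parts in $t$ gives
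$$\frac V2E\int\frac{p_\epsilon'^2}{p_\epsilon+\delta}=E\int\frac{j_\epsilon p_\epsilon'}{p_\epsilon+\delta}.$$
We may let $\delta\to0$, because $\int p_\epsilon'^2/p_\epsilon\le1/\epsilon$ and $E\int j_\epsilon^2/p_\epsilon\le E\beta^2$. The result is
$$\tfrac V2E\,\mathsf s_\epsilon^2=E[\beta\,\mathsf s_\epsilon],\qquad \mathsf s_\epsilon=(p_\epsilon'/p_\epsilon)(X+\sqrt\epsilon Z),$$
where $Z$ is an independent standard normal variable. In particular, $E\mathsf s_\epsilon^2$ is bounded in $\epsilon$.

By lower semicontinuity of Fisher information, the law of $X$ given $\mathcal G$ has an absolutely continuous density, with a square integrable score $\mathsf s_{\mathcal G}$. Moreover $\mathsf s_\epsilon=E[\mathsf s_{\mathcal G}\mid\mathcal G,X+\sqrt\epsilon Z]$. This converges to $\mathsf s_{\mathcal G}$ in $L_2$, as one sees by approximating $\mathsf s_{\mathcal G}$ by functions Lipschitz in $X$. Thus
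$$E[(\beta-\tfrac V2\mathsf s_{\mathcal G})\,\mathsf s_{\mathcal G}]=0.\tag{16}$$

*The current vanishes.* Let a bar denote $E[\,\cdot\mid\mu,X]$. Write $\mathsf s=\mathsf s_{\sigma(\mu,Y)}$, so that $\mathsf s_{\sigma(\mu)}=\bar{\mathsf s}$, and put $J=\beta-\frac V2\mathsf s$.

By (16), $J$ is orthogonal to $\mathsf s$ and to $\bar{\mathsf s}$. By (14) and $E[\mathsf s(Y-X)]=1$, it is orthogonal to $Y-X$. Since $\kappa b=b-a$,
$$J-\kappa\bar J=a(Y-X)-\tfrac V2(\mathsf s-\kappa\bar{\mathsf s}).$$
Therefore $EJ^2=\kappa E\bar J^2\le\kappa EJ^2$. So $J=0$, and $\mathsf s=(Y-X)/\tau+\kappa\bar{\mathsf s}$.

*Solving the equation.* Fix a typical $\mu$, and let $\rho$ be the density of its second marginal. On a component of $\{\rho>0\}$, the last identity shows that the density of $X$ given $Y=y$ has the form $C(y)\rho(x)^\kappa\varphi_\tau(y-x)$. Almost everywhere on that component,
$$\rho(x)^{1-\kappa}=\int C(y)\varphi_\tau(y-x)\,F(dy).\tag{17}$$
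By Fatou's lemma, the right side cannot tend to zero at a finite endpoint. So $\rho>0$ everywhere, and $C=1/(\varphi_\tau*\rho^\kappa)$.

For any other density $\tilde\rho$, (17) and Hölder's inequality give
$$\int\frac{\varphi_\tau*\tilde\rho^\kappa}{\varphi_\tau*\rho^\kappa}\,dF=\int\tilde\rho^\kappa\rho^{1-\kappa}<1 .$$
The functional (4) is finite because $F$ has a second moment. By Jensen's inequality, $\rho$ is its unique maximizer. $\square$

**Proof of Theorem 2.2.** By Lemma A.2 and Taylor's formula,
$$\mu_n^+(uf)-\mu_n(uf)=M(0)+h^2D+o_{L_1}(h^2),\qquad D=\frac1n\sum_iu(z_i)\Big\{\frac V2f''(x_i)+f'(x_i)\eta_i\Big\}.$$
Here $ED^2\le C$, so (12) gives $E\{M(0)+h^2D\}^2=o(h^2)$.

Let $\Psi$ be a primitive of a bounded Lipschitz function $\psi$. Expanding the identity $E\Psi(\mu_n^+(uf))=E\Psi(\mu_n(uf))$ and using $E_\theta M(0)=0$, we obtain
$$E[\psi(\mu_n(uf))\,E_\theta D]\to0 .$$
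In $E_\theta D$, the variable $\eta_i$ is replaced by
$$E_\theta\eta_i=a(z_i-x_i)+\sum_{1\le k<i}(EU_{0,-k})(z_{i-k}-x_i).$$
The coefficients decay geometrically, and their sum over all $k\ge1$ is $b-a$. By (3), truncating $k$ and clipping the $z$'s at a large level causes an error that is uniformly small.

Lemma A.4 now shows that every subsequential limit of $\mu_n$ satisfies (13). Such limits exist by Lemma A.2, and each equals $\mu_F$ by Lemma A.5. $\square$

**Proof of Corollary 3.1.** Since (4) is translation equivariant, we may compute with $\theta_0=0$. The equation for $\gamma$ gives $v=\gamma+\tau(1-\kappa)$ and $\gamma=v/(v+\kappa\tau)$.

With prior weight $\varphi_v^\kappa$ and error variance $\tau$, the posterior is $N(\gamma y,\tau\gamma)$. Its average over $y\sim N(0,1)$ is $N(0,v)$. So $\varphi_v$ satisfies (17), and it is therefore the maximizer.

At the point $1-\tau(1-\kappa)$, the quadratic defining $\gamma$ equals $\tau\kappa\{1-\tau(1-\kappa)\}-\tau(1-\kappa)$. This is negative because $\kappa\le1/2$. Hence $v>1$. The last claim follows by applying Theorem 2.2 to a truncation of $(x-\theta_0)^2$. $\square$

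**Proof of Theorem 3.1.** (i) Write $\ell=\ell_n$ and take $h\le\delta\le\ell/2$. Let $\zeta\ge0$ be smooth, equal to one on $[-1,1]$, and supported in $[-2,2]$. Define
$$f(\theta_0+x)=\delta\sqrt{\delta^2+x^2}\ \zeta(x/\ell).$$
Then $0\le f\le C\delta\ell$, $|f'|\le C\delta$ and $f''\ge-C\delta/\ell$. Within distance $2\delta$ of $\theta_0$, we have $f''\ge c$.

If $|x_i-\theta_0|>2\ell$, then $f(x_i^+)\ge f(x_i)$. For the other indices, Taylor's formula and Lemma A.1(b) give
$$E_\theta f(x_i+h\xi_i)-f(x_i)\ge ch^2\,1\{|x_i-\theta_0|\le\delta\}-Ch^2\delta/\ell,$$
$$E_\theta|f(x_i^+)-f(x_i+h\xi_i)|\le C\delta\{y_*\min(G_i,\ell)+h^2Q_i\}.$$
Stationarity of $\sum_if(\theta_i)$ and Lemma A.1(c) yield
$$E\mu_n(|x-\theta_0|\le\delta)\le C\delta\Big(\frac1\ell+\frac{y_*\ell}{nh^2}\Big)\le\frac{C\delta}{\ell}.$$
Take $\delta=\max(h,2\delta_n)=o(\ell)$. If $\|\theta-\theta^*\|\le\sqrt n\,\delta_n$, then $\mu_n(|x-\theta_0|\le\delta)\ge3/4$. Markov's inequality proves (i).

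(ii) Put $\delta=s^{1/3}$, so that $n\delta^4\to\infty$ and $\delta\sqrt{\log n}\to0$. Let $\bar y,\bar\theta$ be the coordinate averages, and $\tilde y,\tilde\theta$ the centred vectors. The likelihood is proportional to
$$\sqrt n\,e^{-n(\bar y-\bar\theta)^2/2}\,\mathcal R,\qquad\mathcal R=\exp\{\langle\tilde y,\tilde\theta\rangle-\|\tilde\theta\|^2/2\}.$$
Given $r$ and the increments, $\bar\theta\sim N(-\tilde\theta_{r(1)},\lambda_1)$. Integrate the factor preceding $\mathcal R$ against this law. The result is at most $C$, and the region $|\bar\theta-\bar y|>\delta$ contributes at most $Ce^{-n\delta^2/2}$. The result is at least $c$ when $\|\tilde\theta\|_\infty\le\delta$ and $|\bar y-\theta_0|\le1$.

*The denominator.* Donsker's theorem and the Markov property, applied to blocks of length about $\delta^2/s^2$, give
$$\Pi(\|\tilde\theta\|_\infty\le\delta)\ge e^{-Cns^2/\delta^2}=e^{-Cn\delta^4}.$$
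By exchangeability, we may replace $\mathcal R$ on this event by its average over permutations,
$$\bar{\mathcal R}=e^{-\|\tilde\theta\|^2/2}\operatorname{per}(e^{t_{ij}})/n!,\qquad t_{ij}=\tilde y_i\tilde\theta_j .$$

A positive matrix $A$ can be scaled by rows and columns to a doubly stochastic matrix [10], whose permanent is at least $n!/n^n$ [5]. Since relative entropy is nonnegative, it follows that
$$\log(\operatorname{per}A/n!)\ge n^{-1}\sum_{i,j}P_{ij}\log(A_{ij}/P_{ij})$$
for every positive $P$ whose row and column averages equal one.

Take $P_{ij}=1+t_{ij}$, noting that $\max|t_{ij}|\le1/2$ with probability tending to one. Since $(1+t)\{t-\log(1+t)\}=t^2/2+t^3/6+O(t^4)$,
$$\log\bar{\mathcal R}\ge-\delta^2\big|\|\tilde y\|^2-n\big|-\delta^3\Big|\sum_i\tilde y_i^3\Big|-C\delta^4\sum_i\tilde y_i^4 .$$
The first two terms are $O_P(\sqrt n\,\delta^2)=o_P(n\delta^4)$. So the denominator exceeds $e^{-Cn\delta^4}$ with probability tending to one.

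*The numerator.* Under the true law, $\mathcal R$ has mean one, and the event $\Omega=\{\|\tilde y\|^2\le n+n\delta^2\}$ has probability tending to one. If $\|\tilde\theta\|^2\ge M_0n\delta^2$ with $M_0\ge4$, Chernoff's bound for the noncentral chi-square law gives, for large $n$,
$$E[\mathcal R1_\Omega]=P\{\chi^2_{n-1}(\|\tilde\theta\|^2)\le n+n\delta^2\}\le e^{-cM_0^2n\delta^4}.$$
For large $M_0$, Fubini's theorem and Markov's inequality show that the posterior concentrates on $\{\|\tilde\theta\|^2\le M_0n\delta^2,\ |\bar\theta-\bar y|\le\delta\}$. Since $\bar y-\theta_0=o_P(\delta)$, this proves (ii).

The final assertion follows by taking $\delta_n=Ms^{1/3}$ in (i). $\square$

**Proof of Theorem 3.2.** The assumptions give $\|y-\theta\|^2/n\to\sigma^{*2}$ in probability and $x_1^2=o_P(n)$. All but $o_P(n)$ of the gaps lie in a fixed bounded interval. Hence the conditional mean of $\sum_{i\ge2}c_ig_i^2$ is at most
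$$(\nu+1)\sum_{i\ge2}\min(\sigma^2,\sigma g_i/h)=o_P(n)+O_P(1/h)=o_P(n).$$
The second parameter in (5) is therefore $n\sigma^{*2}/2+o_P(n)$, while the first is $n+O(1)$. $\square$
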